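# A Direct Proof That the Mixed Pallet Design Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of choosing standard mixed pallets from a given list of designs so that customers incur the least inventory holding and backlogging cost. Yaman and Şen proved that this problem is NP-hard, even for one customer, two products and one period. Their proof rests on the NP-completeness of the integer knapsack problem. We give two short reductions from exact cover by 3-sets that use no result on knapsack or subset sum problems. The first needs no numerical encoding and proves NP-hardness in the strong sense when the number of products is part of the input. The second proves NP-hardness for one customer, two products and one period. Its idea is to let the demand for the second product count the pallets.

**Keywords** Mixed pallet design, complexity, exact cover

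## 1. Introduction

This note is motivated by a distribution problem that Yaman and Şen (2008) studied for a beverage producer. Customers who need less than a full pallet of a brand may order pallets that combine several brands, and the producer must decide which combinations to offer. Theorem 1 of their paper states that this *mixed pallet design problem* is NP-hard. The authors add that one customer, two products and one period suffice. We give simpler proofs of both statements.

The only earlier proof we know of is theirs. It makes the second product a cost-free filler, so that the customer faces an integer knapsack problem in the first product. The hardness then comes from the last link of the chain

$$\text{exact cover}\ \to\ \text{subset sum}\ \to\ \text{integer knapsack}\ \to\ \text{mixed pallet design}.$$

The first link is due to Karp (1972), who writes sets as numbers with digits 0 and 1, in a base so large that no carries occur. His argument needs each number to be used at most once. With unlimited repetition, carries can occur in any base. The second link, which deals with repetition, is a separate theorem of Lueker (1975); see Garey and Johnson (1979), problem [MP10]. The third link is short because Lueker's theorem has already done the work.

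In this note, we give the second product a job. All pallets have the same size, so an order that meets both demands exactly has a prescribed number $k$ of pallets. Carries are then impossible in base $k+1$, whether or not designs are repeated. The three links collapse into a single reduction, about as long as the first link alone. If the number of products is unrestricted, even the digits can be dropped.

The tools we use are classical. The digit encoding is Karp's. Base $k+1$ for sums of $k$ terms appears in the treatment of the sized subset sum problem by Downey and Fellows (1995). Forcing the number of terms through the target value is also a standard device in subset sum reductions (see, e.g., Agrawal et al., 2023, Section 4.4.1). Our contribution is the observation that the pallet model already contains such a counter, which makes the passage through knapsack problems unnecessary.

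Section 2 defines the problem, gives the two proofs and discusses their assumptions. Section 3 concludes.

## 2. Problem Definition and Complexity

We use the model of Yaman and Şen (2008). It has customers $c\in C$, products $i\in N$ and periods $t=1,\dots,\tau$, with demands $d_{cit}$. A pallet consists of $Q_1$ rows, each filled with $Q_2$ units of one product. The input lists a set $P$ of mixed designs. Design $j$ assigns $q_{ij}$ rows to product $i$, where $\sum_{i\in N}q_{ij}=Q_1$. A *full pallet*, which holds one product only, is always available for every product.

The manufacturer offers at most $m$ designs from $P$. Customers start with no stock and order whole pallets in each period. They pay $h_{cit}$ per unit held and $\pi_{cit}$ per unit backlogged at the end of period $t$, and must clear all backlog by the end of period $\tau$. Each customer orders optimally. The *mixed pallet design problem* asks for an offer that minimizes the total cost of the customers. Numbers are encoded in binary.

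All instances below have one customer, one period, $Q_2=1$, unit holding costs and $m=|P|$. We write $d_i$ for the demand for product $i$. Every design can be offered and nothing can be backlogged, so the cost of a feasible order is the number of units it delivers beyond the demand. Call an order *exact* if it delivers precisely $d_i$ units of each product $i$. Thus **the optimal cost is zero if and only if an exact order exists.**

A small example shows how a second product counts pallets. Let $Q_1=200$, and let there be three designs, with contents $(1,199)$, $(11,189)$ and $(100,100)$. The demand is $(111,289)$. The demand for product 1 can be met as $100+11$, without carries, or as $10\cdot 11+1$, with carries. However, the total demand is $400$, so an exact order has two pallets. This excludes the second possibility.

The only result we take from the literature is the NP-completeness of the following problem (Garey and Johnson, 1979, problem [SP2]; it contains the three-dimensional matching problem of Karp, 1972).

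> **Exact cover by 3-sets (X3C).** Given a set $E$ of $3k$ elements, $k\ge 1$, and a family $\mathcal F$ of three-element subsets of $E$, do some members of $\mathcal F$ partition $E$?

Such a partition necessarily has $k$ members. We begin with the theorem in the form stated by Yaman and Şen.

**Theorem 1** *The mixed pallet design problem is NP-hard.*

**Proof.** Given an instance of X3C, let the products be the elements of $E$, each with demand 1. Set $Q_1=3$. For each $S\in\mathcal F$, create a design with one row of each product in $S$. An exact order contains no full pallet, since a full pallet holds three units of one product. An order of mixed pallets is exact if and only if the corresponding triples partition $E$. Hence the optimal cost is zero if and only if the X3C instance has a solution. $\square$

Next we show that two products suffice. The proof does not use Theorem 1, and it establishes the result of Yaman and Şen at full strength on its own.

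**Theorem 2** *The mixed pallet design problem is NP-hard for one customer, two products and one period, even when $Q_2=1$ and both holding costs are 1.*

**Proof.** Given an instance of X3C, label its elements so that $E=\{0,1,\dots,3k-1\}$. For $S\subseteq E$, let $w(S)=\sum_{e\in S}(k+1)^e$. Set

$$Q_1=w(E)+1,\qquad d_1=w(E),\qquad d_2=kQ_1-w(E).$$

For each $S\in\mathcal F$, create a design with $w(S)$ rows of product 1 and $Q_1-w(S)$ rows of product 2. All these numbers are positive integers with $O(k\log(k+1))$ bits, and they can be computed in polynomial time.

Suppose that $k$ members of $\mathcal F$ partition $E$. One pallet of each corresponding design gives $w(E)=d_1$ units of product 1 and $kQ_1=d_1+d_2$ units in all. This order is exact.

Conversely, consider an exact order. It contains $d_1+d_2=kQ_1$ units, and hence $k$ pallets. None is a full pallet of product 1, because $Q_1>d_1$. So the pallets hold $w(S_1),\dots,w(S_k)$ units of product 1, where $S_l\in\mathcal F$ for a mixed pallet and $S_l=\emptyset$ for a full pallet of product 2. Let $n_e$ be the number of indices $l$ with $e\in S_l$. Then

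$$\sum_{e\in E}n_e(k+1)^e=\sum_{l=1}^k w(S_l)=d_1=\sum_{e\in E}(k+1)^e.$$

Since $0\le n_e\le k$, uniqueness of expansions in base $k+1$ gives $n_e=1$ for all $e\in E$. Thus the nonempty sets $S_l$ partition $E$.

The optimal cost is therefore zero if and only if the X3C instance has a solution. $\square$

We close the section with the scope of the two reductions. Like the original proof, both take $P$ to be an explicit list and set $m=|P|$. Neither addresses the variant in which $P$ is implicitly the set of all possible designs.

Both reductions show that it is NP-hard to decide whether the optimal cost is zero. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the optimal cost within any multiplicative factor, even in the setting of Theorem 2.

In the proof of Theorem 1, all capacities, demands and costs are at most 3, and $m=|\mathcal F|$. The problem is therefore NP-hard in the strong sense when the number of products is part of the input. The knapsack reduction does not show this, as the integer knapsack problem is solvable in pseudo-polynomial time.

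The large numbers in the proof of Theorem 2, on the other hand, cannot be avoided in a reduction to the existence of an exact order with two products, unless $\mathrm{P}=\mathrm{NP}$. Indeed, such an order is a path from $(0,0)$ to $(d_1,d_2)$ in the grid $\{0,\dots,d_1\}\times\{0,\dots,d_2\}$ whose steps are the contents of available pallets. Its existence can be decided in time polynomial in the input length, $d_1$ and $d_2$.

## 3. Conclusion

We have derived the NP-hardness of the mixed pallet design problem directly from exact cover by 3-sets. With an unrestricted number of products, each triple is itself a pallet design. With two products, the first records the triple and the second fixes the number of pallets, so that uniqueness of digit expansions completes the proof. In both cases the difficulty already lies in the ordering problem of a single customer. A natural further question is how hard the selection of designs is on instances where each customer's ordering problem is easy.
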